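# Graphical Lasso and Thresholding: Sharp Equivalence Conditions for Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Sojoudi proved that Graphical Lasso (GL) and covariance thresholding select the same graph under three conditions on a maximum determinant completion. These conditions are explicit for acyclic graphs, but in general they involve unknown graph-dependent constants. We give explicit, dimension-free conditions for every graph. Let $\alpha$ be the largest normalized off-diagonal magnitude of the soft-thresholded covariance matrix. Let $\kappa\ge1$ bound the number of internally disjoint paths of length at least two between any two vertices of its support graph. We prove that the two methods are equivalent if $(2\kappa-1)\alpha<1$ and every normalized entry is more than $\kappa\alpha^2/(1-(\kappa-1)\alpha)$ away from the threshold. Both expressions are optimal for every $\kappa\geq2$. Exponentially smaller margins suffice for distant pairs of vertices, and no bound on degrees or row sums is needed. As consequences, we remove the dimension factor from the known completion bound for chordal graphs, and we bound the entrywise error of the closed-form approximation of the GL with the optimal power of $\alpha$.

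## 1 Introduction

Graphical Lasso (GL) estimates a sparse inverse covariance matrix by $l_1$-penalized maximum likelihood [1, 2, 3]. A much cheaper way to select a graph is to keep the sample covariances whose magnitudes exceed the regularization parameter. The two graphs always have the same connected components [4, 5]. Sojoudi [6] observed that they often have the same edges, and explained this through conditions on the solution of the GL.

Fattahi and Sojoudi [7] found conditions that depend only on the data. They require the soft-thresholded matrix to have a positive-definite completion and to be sign-consistent. They also require every discarded entry to lie below the threshold by at least a quantity $\beta(\mathcal G,\alpha)$. For acyclic graphs they showed that $\beta(\mathcal G,\alpha)\le\alpha^2$ and solved the GL in closed form. For other graphs, their estimates contain constants obtained from the inverse function theorem. Fattahi, Zhang and Sojoudi extended the theory to weighted and constrained problems [9, 10]. For chordal graphs with $d$ vertices and treewidth $w\le\frac23(d-1)$, they proved [8, Theorem 2] that

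$$
\beta(\mathcal G,\alpha)\le\frac{w\sqrt{d-w-1}\;\alpha^2}{1-(w-1)\alpha}\qquad\text{if}\quad \alpha<\frac1{w\sqrt{d-w-1}+w-1}. \tag{1}
$$

This is the best explicit bound beyond forests that we know of. Both the bound and its range deteriorate with $d$.

In this paper, we show that the equivalence is controlled by the local vertex connectivity of the thresholded graph. Our conditions apply to every graph, can be checked in polynomial time, and have optimal constants. Sign-consistency and the existence of a completion become conclusions, and the uniform gap is replaced by a separate margin for each pair of vertices.

Several of our tools come from earlier work. The dual of the GL is from [2], its version with general interval constraints appears in [11], and the GL restricted to a prescribed graph is studied in [9]. Small separators are used for Gaussian model selection in [12], and Menger's theorem is applied to Gaussian models in [13]. Products along paths give the exact completion on forests [7] and lower bounds on correlations under total positivity [14]. Here they give upper bounds, for arbitrary signs. Csikvári and Szegedy [15] bound the error of the tree formula for the determinant in terms of degree and girth when the edge correlations are equal.

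Section 2 sets up the problem and Section 3 states the results. Section 4 works out two examples, and Section 5 concludes. The proofs are in the Appendix.

**Notations:** All graphs have the vertex set $\mathcal V=\{1,\dots,d\}$, and a *pair* consists of two distinct vertices. For a symmetric matrix $M$, the graph $\mathrm{supp}(M)$ consists of the pairs with $M_{ij}\ne0$, and $\|M\|_{\max}=\max_{i\ne j}|M_{ij}|$. Submatrices are written $M_{UV}$. The vectors $\mathbf e_i$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\mathrm{sign}(0)=0$.

**Definition 1.** A **detour** between $i$ and $j$ in a graph $\mathcal H$ is a simple path from $i$ to $j$ with at least two edges. Let $\kappa_{ij}(\mathcal H)$ be the largest number of internally vertex-disjoint detours between $i$ and $j$, and let
$$\kappa(\mathcal H)=\max\Big\{1,\ \max_{i\ne j}\kappa_{ij}(\mathcal H)\Big\}.$$

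Forests have $\kappa=1$ and outerplanar graphs have $\kappa\le2$, whatever their degrees. In every graph, $\kappa_{ij}$ is at most the smaller of the degrees of $i$ and $j$.

## 2 Problem Formulation

Let $\Sigma\succeq0$ be a $d\times d$ sample covariance matrix with diagonal part $D\succ0$, and let $\lambda>0$. Denote by $S^{\rm opt}$ the unique solution of the GL,

$$
\min_{S\succ0}\ -\log\det S+\mathrm{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|. \tag{2}
$$

**Definition 2.** The **normalized residue** $R$, as in [7], and the **margins** $\mu_{ij}$ are given by $R_{ii}=0$ and

$$
R_{ij}=\frac{\mathrm{sign}(\Sigma_{ij})\max\{|\Sigma_{ij}|-\lambda,0\}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},\qquad
\mu_{ij}=\frac{\big||\Sigma_{ij}|-\lambda\big|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}\qquad(i\ne j).
$$

We write $\mathcal G=\mathrm{supp}(R)$ for the thresholded graph and $\alpha=\|R\|_{\max}$.

Unless another graph is named, edges and non-edges are those of $\mathcal G$. Note that $\alpha<1$, and that $\mu_{ij}=|R_{ij}|$ on edges.

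**Definition 3.** A pair is **matched** if $\mathrm{sign}(S^{\rm opt}_{ij})=-\mathrm{sign}(R_{ij})$. The GL and thresholding are **equivalent** at $\lambda$ if every pair is matched. In that case $\mathrm{supp}(S^{\rm opt})=\mathcal G$.

A completion of $M$ is a symmetric matrix that agrees with $M$ on the diagonal and on $\mathrm{supp}(M)$. If positive-definite completions exist, exactly one of them, $M+M^{(c)}$, has maximum determinant. The matrix $M$ is *sign-consistent* if $M$ and $(M+M^{(c)})^{-1}$ have strictly opposite signs on $\mathrm{supp}(M)$. The number $\beta(\mathcal G,\alpha)$ is the supremum of $\|M^{(c)}\|_{\max}$ over the matrices $M$ that have a positive-definite completion, unit diagonal, support $\mathcal G$ and $\|M\|_{\max}\le\alpha$.

Theorem 1 of [7] establishes equivalence under the following assumptions:

- **(F1)** $I_d+R$ has a positive-definite completion.
- **(F2)** $I_d+R$ is sign-consistent.
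- **(F3)** $\mu_{ij}\ge\beta(\mathcal G,\alpha)$ for every non-edge.

Our goal is to certify equivalence without any assumption on a completion.

## 3 Main Results

### 3.1 Equivalence of GL and Thresholding: Arbitrary Graphs

For an integer $p\ge0$ and a number $a\ge 0$ with $(p-1)a<1$, let

$$
\varphi(p,a)=\frac{p\,a^2}{1-(p-1)a}.
$$

This function is nondecreasing in both arguments.

**Definition 4.** Let $\mathcal H\supseteq\mathcal G$ be a graph with $(2\kappa(\mathcal H)-1)\alpha<1$. Define

$$
\pi_{ij}(\mathcal H)=\max_P\ (2\kappa(\mathcal H)-1)^{|P|-1}\prod_{(u,v)\in P}|R_{uv}|, \tag{3}
$$

where $P$ ranges over the detours between $i$ and $j$ in $\mathcal H$, $|P|$ is the number of edges of $P$, and an empty maximum is zero. The **required margin** of the pair is

$$
\tau_{ij}(\mathcal H)=\min\big\{\varphi(\kappa_{ij}(\mathcal H),\alpha),\ \pi_{ij}(\mathcal H)\big\}.
$$

We omit the argument $\mathcal H$ when $\mathcal H=\mathcal G$.

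**Theorem 1.** *The GL and thresholding are equivalent at $\lambda$ if the following conditions hold:*

- **Condition 1-i:** $(2\kappa-1)\alpha<1$.
- **Condition 1-ii:** $\mu_{ij}>\tau_{ij}$ *for every edge.*
- **Condition 1-iii:** $\mu_{ij}\ge\tau_{ij}$ *for every non-edge.*

*In this case (F1) and (F2) hold, and $(S^{\rm opt})^{-1}$ is the maximum determinant completion of $D^{1/2}(I_d+R)D^{1/2}$.*

**Sketch of the Proof:** By Menger's theorem, some $\kappa_{ij}$ vertices meet all detours between $i$ and $j$. The optimality conditions say that the fitted correlation of $i$ and $j$ is the correlation transmitted through these vertices, projected onto an interval. If all fitted correlations have magnitude at most $m$, the transmitted one has magnitude at most $\varphi(\kappa,m)$. This is less than $m$ when $0<(2\kappa-1)m<1$. A continuation argument then shows that no fitted correlation exceeds $\alpha$ in magnitude. Iterating the estimate gives the bound (3). $\blacksquare$

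The conditions can be checked in polynomial time. Each $\kappa_{ij}$ is the value of a maximum flow. Each $\pi_{ij}$ comes from a shortest path problem with the positive lengths $-\log((2\kappa-1)|R_{uv}|)$, after the edge $(i,j)$ is deleted.

Assumption (F3) asks for the same margin at every non-edge. In contrast, if the shortest detour between $i$ and $j$ has $\ell$ edges, then

$$
\tau_{ij}\le\alpha\,\big((2\kappa-1)\alpha\big)^{\ell-1}. \tag{4}
$$

For a forest, Conditions 1-i and 1-ii hold automatically, and $\tau_{ij}\le\alpha^2$. Theorem 1 therefore contains the equivalence statement of [7, Theorem 3], without its assumption $I_d+R\succ0$. For a general graph, (F1)–(F3) may hold in instances that our conditions do not cover. However, Section 3.2 shows that our constants cannot be improved.

Pairs that lie too close to the threshold can be exempted from the margin conditions by adding them to the graph.

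**Theorem 2.** *Let $\mathcal H\supseteq\mathcal G$ satisfy $(2\kappa(\mathcal H)-1)\alpha<1$, and suppose that $\mu_{ij}\ge\tau_{ij}(\mathcal H)$ for every pair outside $\mathcal H$. Then every non-edge of $\mathcal G$ with $\mu_{ij}\ge\tau_{ij}(\mathcal H)$ is matched, and so is every edge of $\mathcal G$ with $\mu_{ij}>\tau_{ij}(\mathcal H)$.*

In particular, Conditions 1-i and 1-iii alone imply $\mathrm{supp}(S^{\rm opt})\subseteq\mathcal G$.

### 3.2 Optimality of the Conditions

**Theorem 3.** *Fix an integer $p\ge2$ and $0<\alpha<1/p$. In each case below, there are $\Sigma\succ0$ and $\lambda>0$ with $\kappa(\mathcal G)=p$, $\|R\|_{\max}=\alpha$ and $\mathrm{supp}(S^{\rm opt})\ne\mathcal G$ that have the stated properties.*

1. *Let $(2p-1)\alpha<1$ and $0<\mu<\varphi(p,\alpha)$. One non-edge has margin $\mu$ and required margin $\varphi(p,\alpha)$. All other pairs satisfy the conditions of Theorem 1.*
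2. *Let $(2p-1)\alpha<1$ and $0<\mu\le\varphi(p,\alpha)$. One edge has margin $\mu$ and required margin $\varphi(p,\alpha)$. All other pairs satisfy the conditions of Theorem 1.*
3. *Let $(2p-1)\alpha\ge1$. The graph $\mathcal G$ is complete, and every margin has the largest possible value $\alpha$.*

Thus an arbitrarily small violation of Condition 1-ii or 1-iii, at a single pair, can destroy the equivalence. At the boundary of Condition 1-i, even maximal margins stop being sufficient. Moreover, $\varphi(p,\alpha)/\alpha^2\to2p-1$ as $\alpha\uparrow1/(2p-1)$. Hence the factor $2\kappa-1$ in (3) cannot be replaced by a smaller function of $\kappa$.

The same method determines the worst-case value of $\beta$. Only non-adjacent pairs matter here.

**Corollary 1.** *Let $p\ge1$ and $0<\alpha<1/(2p-1)$. If $\kappa_{ij}(\mathcal G)\le p$ for every non-edge of a graph $\mathcal G$, then*

$$
\beta(\mathcal G,\alpha)\le\frac{p\,\alpha^2}{1-(p-1)\alpha}.
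$$

*This applies to all graphs of maximum degree at most $p$ and to all chordal graphs of treewidth at most $p$. Equality holds for the complete graph on $p+2$ vertices with one edge removed, which is chordal and has treewidth $p$.*

Corollary 1 removes the factor $\sqrt{d-w-1}$ from both the bound and the range in (1), and the resulting bound is attained.

### 3.3 Approximate Closed-form Solution: Entrywise Error

The closed-form matrix of [7] is $A=D^{-1/2}\tilde AD^{-1/2}$, where

$$
\tilde A_{ij}=\frac{-R_{ij}}{1-R_{ij}^2}\quad(i\ne j),\qquad \tilde A_{ii}=1+\sum_{j}\frac{R_{ij}^2}{1-R_{ij}^2}.
$$

Suppose that $\mathcal G$ has girth $g$ and maximum degree $\Delta$, and let $P_{\max}$ be the largest number of simple paths between two vertices. Theorem 4 of [7] bounds the violation of the optimality conditions at $A$ by a quantity of order $\Delta(P_{\max}-1)\alpha^{\lceil g/2\rceil}$. The number $P_{\max}$ can be exponential in $d$ even when $\Delta=3$. We bound the error in the solution itself,

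$$\varepsilon_{ij}=\sqrt{\Sigma_{ii}\Sigma_{jj}}\;|S^{\rm opt}_{ij}-A_{ij}|.$$

**Theorem 4.** *Under the conditions of Theorem 1, $\varepsilon_{ij}=0$ for non-edges and for edges that lie on no cycle, and $\varepsilon_{ii}\le\sum_{j}|R_{ij}|\varepsilon_{ij}$. Suppose also that $2\bar\kappa\alpha<1$, where $\bar\kappa=\max\{\kappa,2\}$. If the shortest cycle through an edge $(i,j)$ has length $g_{ij}$, then*

$$
\varepsilon_{ij}\le3\alpha\,(2\bar\kappa\alpha)^{g_{ij}-2}.
$$

*The power $\alpha^{g_{ij}-1}$ is optimal as $\alpha\to0$.*

### 3.4 Larger Residues: Graphs with Few Triangles

The examples behind Theorem 3 contain large cliques. When triangles are scarce, the zeros of $S^{\rm opt}$ can be certified for much larger residues.

**Theorem 5.** *Let $\mathcal G$ have maximum degree $\Delta\ge1$, and let $t\in\{0,\dots,\Delta-1\}$ satisfy $(t+1)\Delta\alpha^2<1$. Set*

$$
\theta=\frac{\Delta\alpha^2\,(1+(t+1)\alpha)}{1+\alpha-t\Delta\alpha^2}.
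$$

1. *Let $\mathcal H$ consist of $\mathcal G$ and all non-edges with margin less than $\theta$. Suppose that the $\mathcal G$-neighborhood of each vertex induces a subgraph of $\mathcal H$ with maximum degree at most $t$. Then every non-edge with $\mu_{ij}\ge\theta$ and every edge with $\mu_{ij}>\theta$ is matched.*
2. *If each edge of $\mathcal G$ lies in at most $t$ triangles, then $\beta(\mathcal G,\alpha)\le\theta$.*

For $t=0$, we get $\theta=\Delta\alpha^2$ for all $\alpha<1/\sqrt\Delta$. For $t=\Delta-1$, the assumption on $\mathcal H$ is automatic, and $\theta=\varphi(\Delta,\alpha)$ for all $\alpha<1/\Delta$. No gap is assumed in the latter case. When $\theta\ge\alpha$, the first part gives information only about non-edges.

## 4 Case Studies

Both examples are verified analytically. In each of them, $\Sigma$ has unit diagonal.

### 4.1 Case Study on Cycles

One synthetic experiment in [7] takes $\lambda=0.75$, entries $\pm0.8$ along a cycle of length $d$, and other entries of magnitude at most $0.7$. Here $\alpha=0.05$ and $\kappa\le2$. All margins are at least $0.05$, while $\varphi(2,0.05)<0.0053$. So the equivalence holds for every such covariance matrix, in every dimension.

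By Theorem 4, the off-diagonal entries of $A$ are correct to within $0.15\cdot0.2^{\,d-2}$. By (4), a non-edge whose endpoints are at distance ten needs a margin of only $2\times10^{-9}$.

### 4.2 Case Study on Networks with a Hub

Let $\mathcal G$ be a wheel with $n\ge4$ rim vertices, and let $\lambda=0.5$. Set $\Sigma_{ij}=0.6$ on the spokes, $\Sigma_{ij}\in[0.53,0.6]$ on the rim edges, and $\Sigma_{ij}=0.45$ on all other pairs. Eliminating the hub leaves the Schur complement $0.55I_n+0.09\,\mathbf 1\mathbf 1^\top+E$ with $\|E\|_2\le0.3$. Hence $\Sigma\succ0$.

We have $\alpha=0.1$ and $\kappa=3$. Edges have $\kappa_{ij}\le2$ and margins at least $0.03>\varphi(2,0.1)$. Non-edges have margin $0.05>\varphi(3,0.1)$. Theorem 1 gives the equivalence for every $n$.

This graph is not chordal, and $I_d+R$ is indefinite for large $n$. Thus the equivalence theorems of [8, 9], which assume $I_d+R\succ0$, do not apply.

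## 5 Conclusions

We have given explicit conditions for the equivalence of the GL and thresholding on an arbitrary graph. They depend on the number of disjoint detours between two vertices and on the strongest such detour. They do not involve the dimension, and their constants are optimal in the worst case. The analysis also gives the exact worst-case completion bound for chordal graphs when $(2w-1)\alpha<1$, and an entrywise guarantee for the closed-form solution.

## Appendix

We treat the GL and the completion problem together. For each pair, let $J_{ij}=J_{ji}$ be a nonempty closed interval, possibly a point or all of $\mathbb R$. Consider the problem

$$
\max_{W\succ0}\ \log\det W\qquad\text{subject to}\quad W_{ii}=1,\quad W_{ij}\in J_{ij}\ \ (i\ne j), \tag{5}
$$

and assume that it is feasible. Correlation matrices form a compact set and $\log\det$ is strictly concave, so (5) has a unique solution. A feasible $W$ with inverse $K$ is this solution if and only if

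$$
K_{ij}(z-W_{ij})\le0\qquad\text{for all } i\ne j \text{ and } z\in J_{ij}. \tag{6}
$$

In particular, $K_{ij}=0$ whenever $J_{ij}=\mathbb R$. In the context of (5), $R_{ij}$ denotes the point of $J_{ij}$ nearest to zero, and $R_{ii}=0$. We use three choices of intervals.

- **The GL.** Take $J_{ij}=[\Sigma_{ij}-\lambda,\Sigma_{ij}+\lambda]/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. The matrix $(1-\eta)D^{-1/2}\Sigma D^{-1/2}+\eta I_d$ is feasible for small $\eta>0$. Feasibility and (6) are the KKT conditions of (2) after rescaling, so $S^{\rm opt}=D^{-1/2}KD^{-1/2}$. The matrix $R$ is that of Definition 2.
- **The $\mathcal H$-relaxation**, for $\mathcal H\supseteq\mathcal G$. Keep the GL intervals on $\mathcal H$ and use $\mathbb R$ elsewhere. This does not change $R$.
- **The completion of a unit-diagonal matrix $M$.** Take $J_{ij}=\{M_{ij}\}$ on $\mathrm{supp}(M)$ and $\mathbb R$ elsewhere. The solution is $M+M^{(c)}$.

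Call a number $C_{ij}$ a **predictor** for the pair $(i,j)$ if $\mathrm{sign}(K_{ij})=\mathrm{sign}(C_{ij}-W_{ij})$.

**Lemma 1.** *Let $W$ solve (5), and let $C_{ij}$ be a predictor for each pair.*

1. *$W_{ij}$ is the projection of $C_{ij}$ onto $J_{ij}$. Hence $|W_{ij}|\le\max\{|R_{ij}|,|C_{ij}|\}$.*
2. *Suppose that (5) is the $\mathcal H$-relaxation and that $|C_{ij}|\le\mu_{ij}$ outside $\mathcal H$. Then $S^{\rm opt}=D^{-1/2}KD^{-1/2}$. Every non-edge with $|C_{ij}|\le\mu_{ij}$ is matched. Every edge with $|C_{ij}|<\mu_{ij}$ is matched and satisfies $W_{ij}=R_{ij}$.*

*Proof.* By (6), $(C_{ij}-W_{ij})(z-W_{ij})\le0$ for all $z\in J_{ij}$, which characterizes the projection. The projection lies between $C_{ij}$ and the point $R_{ij}\in J_{ij}$. This proves the first part.

The GL interval of a non-edge contains $[-\mu_{ij},\mu_{ij}]$. So if a non-edge has $|C_{ij}|\le\mu_{ij}$, then $W_{ij}=C_{ij}$ lies in its GL interval and $K_{ij}=0$. This covers all pairs outside $\mathcal H$. Thus $W$ is feasible, and therefore optimal, for the GL intervals.

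If an edge has $|C_{ij}|<\mu_{ij}=|R_{ij}|$, then the projection of $C_{ij}$ is $R_{ij}$. Hence $\mathrm{sign}(K_{ij})=\mathrm{sign}(C_{ij}-R_{ij})=-\mathrm{sign}(R_{ij})$. $\blacksquare$

Menger's theorem [16] states that, for two non-adjacent vertices, the maximum number of internally disjoint paths between them equals the minimum size of a vertex set separating them. Apply it to $\mathcal H$ with the edge $(i,j)$ deleted, if present. This gives a set $B=B_{ij}\subseteq\mathcal V\setminus\{i,j\}$ of size $\kappa_{ij}(\mathcal H)$ that meets every detour between $i$ and $j$. Fix such a set for each pair. For $W\succ0$, define

$$
C_{ij}=W_{iB}(W_{BB})^{-1}W_{Bj}, \tag{7}
$$

with $C_{ij}=0$ if $B$ is empty.

**Lemma 2.** *Let $W\succ0$ have unit diagonal, and let $K=W^{-1}$ satisfy $\mathrm{supp}(K)\subseteq\mathcal H$. Fix a pair, and put $U=B\cup\{i,j\}$ and $p=|B|$. Then $K_{ij}=((W_{UU})^{-1})_{ij}$, and (7) is a predictor. If $\|W\|_{\max}\le m$ and $(p-1)m<1$, then*

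$$
|C_{ij}|\le\sum_{n\ge1}\ \sum_{v_1,\dots,v_n}|W_{iv_1}W_{v_1v_2}\cdots W_{v_nj}|\le\varphi(p,m), \tag{8}
$$

*where the inner sum is over the $p(p-1)^{n-1}$ sequences in $B$ whose consecutive terms are distinct.*

*Proof.* With $T=\mathcal V\setminus U$, we have
$$(W_{UU})^{-1}=K_{UU}-K_{UT}(K_{TT})^{-1}K_{TU}.$$
The matrix $(K_{TT})^{-1}$ is block diagonal over the components of the subgraph of $\mathcal H$ induced on $T$. No component is adjacent to both $i$ and $j$, because this would give a detour avoiding $B$. So the $(i,j)$ entry of the last term vanishes, which proves the first claim.

Let $Q\succ0$ be the $2\times2$ Schur complement of $W_{BB}$ in $W_{UU}$. Its off-diagonal entry is $W_{ij}-C_{ij}$. Therefore $K_{ij}=(C_{ij}-W_{ij})/\det Q$, and $C_{ij}$ is a predictor.

If $p=0$, then (8) is trivial. Otherwise, the absolute row sums of $W_{BB}-I$ are at most $(p-1)m<1$. Expanding $(W_{BB})^{-1}$ in a Neumann series gives the first inequality in (8). The second follows from $\sum_{n\ge1}p(p-1)^{n-1}m^{n+1}=\varphi(p,m)$. $\blacksquare$

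For an integer $p\ge1$ and $c=2p-1$, direct computation gives

$$
\varphi(p,1/c)=1/c,\qquad \varphi(p,m)<m\quad\text{for } 0<m<1/c. \tag{9}
$$

**Lemma 3.** *Let $W$ solve (5), where $J_{ij}=\mathbb R$ outside $\mathcal H$ and $\|R\|_{\max}\le\alpha$. Let $p\ge1$, and suppose that $\kappa_{ij}(\mathcal H)\le p$ whenever $J_{ij}$ is not a point. If $(2p-1)\alpha<1$, then $\|W\|_{\max}\le\alpha$.*

*Proof.* For $s\in(0,1]$, let $W(s)$ solve (5) with the intervals $sJ_{ij}$. This problem has the feasible point $I_d+s(W-I_d)$.

We first show that $W(s)$ is continuous. Let $s_n\to s>0$, and let $\bar W$ be a limit point of the bounded sequence $W(s_n)$. For large $n$, the matrix $I_d+(s_n/s)(W(s)-I_d)$ is feasible at $s_n$, and it tends to $W(s)$. Hence $\det\bar W\ge\det W(s)>0$. Since $\bar W$ also satisfies the constraints at $s$, uniqueness gives $\bar W=W(s)$.

As $s\to0$, we have $\det W(s)\ge\det(I_d+s(W-I_d))\to1$. The equality case of Hadamard's inequality then gives $W(s)\to I_d$.

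Put $m(s)=\|W(s)\|_{\max}$, and suppose that $\alpha<m(s)<1/(2p-1)$ for some $s$. Choose a pair attaining $m(s)$. Its interval is not a point, because $m(s)>s|R_{ij}|$. Lemmas 1 and 2, applied to $W(s)$, together with (9) give

$$
m(s)\le\max\{\alpha,\varphi(p,m(s))\}<m(s),
$$

a contradiction. So the continuous function $m(s)$ tends to zero as $s\to0$ and never enters the interval $(\alpha,1/(2p-1))$. It follows that $m(1)\le\alpha$. $\blacksquare$

**Lemma 4.** *Let $W$ and $\mathcal H$ be as in Lemma 2. Let $p\ge\kappa(\mathcal H)$ and $c=2p-1$, and suppose that $\|W\|_{\max}\le a$ with $q=ca<1$. Let $\rho_{uv}=\rho_{vu}\in[0,a]$ vanish outside $\mathcal H$ and satisfy*

$$
|W_{uv}|\le\max\{\rho_{uv},|C_{uv}|\}\qquad\text{for every pair}. \tag{10}
$$

*Give each walk the weight $\prod_e(c\rho_e)$, taken over its edges. Let $\omega_{uv}$ and $\omega^\circ_{uv}$ be the largest weights of a path and of a detour between $u$ and $v$, respectively, or zero if there is none. Then*

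$$
c|W_{uv}|\le\omega_{uv},\qquad c|C_{uv}|\le\max\{\omega^\circ_{uv},\ qc\rho_{uv}\}.
$$

*Proof.* Put $z_{uv}=\max\{\omega^\circ_{uv},qc\rho_{uv}\}$, so that $z_{uv}\le\omega_{uv}\le q$. A walk from $u$ to $v$ with at least two edges can be shortened to a simple path, and each removed edge has weight at most $q<1$. This path is either a detour or the single edge $(u,v)$. In the second case at least one edge was removed. So the walk has weight at most $z_{uv}$. By concatenating optimal paths, we obtain

$$
\omega_{uv_1}\omega_{v_1v_2}\cdots\omega_{v_nv}\le z_{uv} \tag{11}
$$

for every sequence in the expansion (8) of $C_{uv}$.

We prove by induction on $N\ge1$ that $c|W_{uv}|\le\max\{\omega_{uv},q^N\}$ for all pairs. For $N=1$, this follows from $\|W\|_{\max}\le a$.

Assume the claim for $N$, and consider a term of (8) multiplied by $c^{n+1}$. It has $n+1\ge2$ factors of the form $c|W_{xy}|$, each at most $q$. If every factor is at most the corresponding $\omega_{xy}$, the product is at most $z_{uv}$ by (11). Otherwise some factor is at most $q^N$, and the product is at most $q^{N+1}$. Summing the terms and using (9), we get

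$$
|C_{uv}|\le\varphi(p,1/c)\max\{z_{uv},q^{N+1}\}=\frac1c\max\{z_{uv},q^{N+1}\}. \tag{12}
$$

Since $c\rho_{uv}\le\omega_{uv}$ and $z_{uv}\le\omega_{uv}$, inequality (10) completes the induction. Letting $N\to\infty$ in the claim and in (12) proves the lemma. $\blacksquare$

**Proof of Theorem 2.** Let $W$ solve the $\mathcal H$-relaxation, and use the predictors (7). Lemma 3 gives $\|W\|_{\max}\le\alpha$. Hence $|C_{ij}|\le\varphi(\kappa_{ij}(\mathcal H),\alpha)$ by Lemma 2.

By Lemma 1, inequality (10) holds with $\rho_{uv}=|R_{uv}|$. Lemma 4, with $p=\kappa(\mathcal H)$ and $a=\alpha$, then gives

$$|C_{ij}|\le\max\{\pi_{ij}(\mathcal H),\ q|R_{ij}|\},\qquad q<1.$$

For a non-edge of $\mathcal G$, these two bounds imply $|C_{ij}|\le\tau_{ij}(\mathcal H)$. For an edge with $|R_{ij}|=\mu_{ij}>\tau_{ij}(\mathcal H)$, at least one of them implies $|C_{ij}|<\mu_{ij}$. The second part of Lemma 1 finishes the proof. $\blacksquare$

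**Proof of Theorem 1.** Take $\mathcal H=\mathcal G$ in the preceding proof. Every pair is matched, and $W_{ij}=R_{ij}$ on every edge. So $W$ is a positive-definite completion of $I_d+R$ whose inverse is supported on $\mathcal G$. By (6), it is the maximum determinant completion. The remaining claims follow from $S^{\rm opt}=D^{-1/2}W^{-1}D^{-1/2}$. $\blacksquare$

**Proof of Theorem 3.** Let $d=p+2$, $B=\{3,\dots,d\}$ and $f=\varphi(p,\alpha)$. The assumption $p\alpha<1$ is equivalent to $f<1$. Let $W^*$ have unit diagonal, $W^*_{12}=f$, and the entry $-\alpha$ at all other pairs. With $b=\alpha/(1-(p-1)\alpha)$, we have

$$(W^*_{BB})^{-1}=\frac{I_p+b\,\mathbf 1\mathbf 1^\top}{1+\alpha}\succ0.$$

The Schur complement of $W^*_{BB}$ is $(1-f)I_2$. Hence $W^*\succ0$, and

$$
(W^*)^{-1}=\begin{bmatrix}0&0\\0&(W^*_{BB})^{-1}\end{bmatrix}+\frac1{1-f}\sum_{i=1}^2(\mathbf e_i+b\mathbf 1_B)(\mathbf e_i+b\mathbf 1_B)^\top, \tag{13}
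$$

where $\mathbf 1_B$ is the indicator vector of $B$. This inverse is zero at the pair $(1,2)$ and positive at every other pair.

Given $\lambda>0$ and $x$ with $|x-f|<1-f$, define $\Sigma$ as follows. Set $\Sigma_{11}=\Sigma_{22}=1$, $\Sigma_{12}=x$, and $\Sigma_{vv}=N$ for $v\in B$. At all other pairs, set

$$\Sigma_{uv}=-\alpha\sqrt{\Sigma_{uu}\Sigma_{vv}}-\lambda.$$

As $N\to\infty$, the matrix $D^{-1/2}\Sigma D^{-1/2}$ tends to $W^*$ with its $(1,2)$ entry replaced by $x$. This limit is positive-definite, since its Schur complement has diagonal entries $1-f$ and off-diagonal entry $x-f$. Fix $N$ so large that $\Sigma\succ0$.

Now $J_{12}=[x-\lambda,x+\lambda]$. Every other pair is an edge with margin $\alpha$, and its interval has the right endpoint $-\alpha$. So $W^*$ satisfies (6) at those pairs. Also $\kappa=\kappa_{12}=p$. If $(2p-1)\alpha<1$, then $f<\alpha$, so those pairs satisfy Condition 1-ii. In that case we also have $\pi_{12}=(2p-1)\alpha^2\ge f$, and hence $\tau_{12}=f$.

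For part 1, take $x=0$ and $\lambda=\mu$. This is allowed because $f<\alpha<1/3$. The pair $(1,2)$ is a non-edge with margin $\mu$. Suppose that $S^{\rm opt}_{12}=0$. Then the solution $W$ of (5) still satisfies (6) when $J_{12}$ is replaced by $\mathbb R$. So does $W^*$, and uniqueness forces $W=W^*$. This is impossible, because $W^*_{12}=f\notin[-\mu,\mu]$.

For part 3, put $\mu=\alpha$. In both parts 2 and 3, we then have $0<\mu\le\min\{f,\alpha\}$. Take $x=f+\eta$ and $\lambda=f-\mu+\eta$, where $0<\eta<1-f$. The pair $(1,2)$ is an edge with margin $\mu$, and $J_{12}=[\mu,2f-\mu+2\eta]$ contains $f$. Thus $W^*$ is feasible and satisfies (6). By (13), $S^{\rm opt}_{12}=0$. $\blacksquare$

**Proof of Corollary 1.** Apply Lemma 3 to the completion problem, with $\mathcal H=\mathcal G$. Only non-edges have intervals that are not points, so $\|W\|_{\max}\le\alpha$. At a non-edge we have $K_{ij}=0$, and Lemma 2 gives $|W_{ij}|=|C_{ij}|\le\varphi(p,\alpha)$.

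The claim about degrees is immediate. In a connected chordal graph, every minimal vertex separator is the intersection of two distinct maximal cliques [17]. If the treewidth is at most $p$, cliques have at most $p+1$ vertices, so these separators have at most $p$ vertices. Thus $\kappa_{ij}\le p$ at every non-edge.

Finally, (13) holds for every $p\ge1$. It shows that $W^*$ is the maximum determinant completion of its entries outside the pair $(1,2)$. Since $W^*_{12}=\varphi(p,\alpha)$, equality is attained. $\blacksquare$

**Proof of Theorem 4.** Let $W$ and $K=W^{-1}$ be as in the proof of Theorem 1, so that $\varepsilon_{ij}=|K_{ij}-\tilde A_{ij}|$. Both $K$ and $\tilde A$ vanish at non-edges. From $(KW)_{ii}=1$ we get $K_{ii}=1-\sum_jR_{ij}K_{ij}$. The matrix $\tilde A$ satisfies the same identity, which proves the bound on $\varepsilon_{ii}$.

Fix an edge $(i,j)$ and put $r=R_{ij}=W_{ij}$. Let $B$ and $U$ be as in Lemma 2, and let $L=(W_{UU})^{-1}$. Define

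$$
X_{uv}=W_{uv}-W_{ui}W_{iv}\quad(u,v\ne i),\qquad Y_{uv}=W_{uv}-W_{uj}W_{jv}\quad(u,v\ne j).
$$

Subtract $r$ times the equation $(LW_{UU})_{jj}=1$ from the equation $(LW_{UU})_{ji}=0$. Since $L_{ij}=K_{ij}$, this gives

$$
(1-r^2)(K_{ij}-\tilde A_{ij})=-\sum_{v\in B}L_{jv}Y_{vi}. \tag{14}
$$

If the edge lies on no cycle, then $B$ is empty and $\varepsilon_{ij}=0$.

Otherwise, put $c=2\bar\kappa-1$, $a=\alpha/(1-\alpha)$ and $q=ca$. The assumption $2\bar\kappa\alpha<1$ implies $q\le2\bar\kappa\alpha<1$. Let $\hat X$ and $\hat Y$ be $X$ and $Y$ rescaled to unit diagonal. Since $\|W\|_{\max}\le\alpha$, their off-diagonal entries have magnitude at most $(\alpha+\alpha^2)/(1-\alpha^2)=a$.

The inverses of $X$ and $Y$ are principal submatrices of $K$. They are supported on $\mathcal G-i$ and $\mathcal G-j$, respectively. Apply Lemma 4 to $\hat X$ and $\hat Y$ on these graphs, with $p=\bar\kappa$ and $\rho=a$ on all edges. Inequality (10) is clear on edges, and it holds on non-edges by Lemma 2. Let $\delta$ denote distance in $\mathcal G$ with the edge $(i,j)$ deleted. Distances in $\mathcal G-i$ and $\mathcal G-j$ are no smaller than $\delta$, so

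$$
|\hat X_{uv}|\le q^{\delta(u,v)}/c,\qquad|\hat Y_{uv}|\le q^{\delta(u,v)}/c\qquad(u\ne v). \tag{15}
$$

Put $T=B\cup\{j\}$. By the Schur complement formula, $L_{TT}=(X_{TT})^{-1}$. For $v\in B$ we have $X_{jj}=Y_{ii}$, $Y_{vv}\le1$ and $X_{vv}\ge1-\alpha^2$. Therefore

$$
|L_{jv}Y_{vi}|\le(1-\alpha^2)^{-1/2}\,\big|((\hat X_{TT})^{-1})_{jv}\big|\,|\hat Y_{vi}|.
$$

Expand $(\hat X_{TT})^{-1}$ in a Neumann series, which converges because $\bar\kappa a<1$. There are at most $\bar\kappa^n$ sequences $j=v_0,v_1,\dots,v_n$ in $T$ with distinct consecutive terms and $v_n\in B$. By (15) and the triangle inequality, each of them satisfies

$$|\hat X_{v_0v_1}\cdots\hat X_{v_{n-1}v_n}\hat Y_{v_ni}|\le c^{-(n+1)}q^{\delta(j,i)}.$$

Since $\delta(j,i)=g_{ij}-1$, equation (14) yields

$$
\varepsilon_{ij}\le\frac{q^{g_{ij}-1}}{c\,(1-\alpha^2)^{3/2}}\sum_{n\ge1}\Big(\frac{\bar\kappa}c\Big)^n
=\frac{\bar\kappa}{\bar\kappa-1}\cdot\frac{\alpha\,q^{g_{ij}-2}}{(1-\alpha)(1-\alpha^2)^{3/2}}
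\le3\alpha(2\bar\kappa\alpha)^{g_{ij}-2}.
$$

The last step uses $\bar\kappa\ge2$ and $\alpha<1/4$.

To see that the power is optimal, fix $d=g\ge3$ and take $\lambda=\alpha$. Let $\Sigma$ have unit diagonal, entries $2\alpha$ along a cycle of length $g$, and zeros elsewhere. For small $\alpha$, we have $\Sigma\succ0$ and Theorem 1 applies. Then $W=I_d+R+O(\alpha^2)$, so $K=I_d-R+O(\alpha^2)$.

For an edge $(i,j)$ and $Z=\mathcal V\setminus\{i,j\}$, the Schur complement formula gives
$$K_{ij}-\tilde A_{ij}=K_{iZ}(K_{ZZ})^{-1}K_{Zj}.$$
The matrix $K_{ZZ}$ is tridiagonal of order $g-2$, and the corner entry of its inverse is $\alpha^{g-3}(1+O(\alpha))$. Hence $\varepsilon_{ij}=\alpha^{g-1}(1+O(\alpha))$. $\blacksquare$

**Proof of Theorem 5.** For part 1, let $W$ solve the $\mathcal H$-relaxation. For part 2, let $W$ solve the completion problem of a matrix in the definition of $\beta(\mathcal G,\alpha)$, and put $\mathcal H=\mathcal G$. In both cases $K=W^{-1}$ is supported on $\mathcal H$, and each $\mathcal G$-neighborhood induces a subgraph of $\mathcal H$ with maximum degree at most $t$. We first bound $k=\max_iK_{ii}$.

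For every vector $\mathbf z$, the Cauchy–Schwarz inequality gives $z_i^2\le W_{ii}\,\mathbf z^\top K\mathbf z$. So $K-\mathbf e_i\mathbf e_i^\top\succeq0$, and in particular $K_{ii}\ge1$. Let $\mathbf r=R\mathbf e_i$, whose $i$th entry is zero. Using $(KW)_{ii}=1$, then (6), and then the Cauchy–Schwarz inequality for $K-\mathbf e_i\mathbf e_i^\top$, we obtain

$$
K_{ii}-1=-\sum_{j\ne i}K_{ij}W_{ij}\le-\mathbf e_i^\top K\mathbf r\le\sqrt{(K_{ii}-1)\,\mathbf r^\top K\mathbf r}.
$$

Thus

$$
K_{ii}-1\le\mathbf r^\top K\mathbf r. \tag{16}
$$

Next, take a pair with $K_{jl}\ne0$. Let $\sigma=\mathrm{sign}(K_{jl})$ and $\mathbf z=(\mathbf e_j-\sigma\mathbf e_l)/\sqrt2$. By (6),
$$\mathbf z^\top W\mathbf z=1-\sigma W_{jl}\le1-\sigma R_{jl}\le1+\alpha.$$
We also have $\mathbf z^\top K\mathbf z\le k-|K_{jl}|$ and $(\mathbf z^\top K\mathbf z)(\mathbf z^\top W\mathbf z)\ge1$. Hence $|K_{jl}|\le k-1/(1+\alpha)$.

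The right side of (16) has at most $\Delta$ nonzero diagonal terms and at most $t\Delta$ nonzero off-diagonal terms. Therefore

$$
k-1\le\Delta\alpha^2\Big(k+t\Big(k-\frac1{1+\alpha}\Big)\Big).
$$

Since $(t+1)\Delta\alpha^2<1$, this rearranges to $1-1/k\le\theta$.

Finally, let $E=\mathrm{diag}(1/K_{11},\dots,1/K_{dd})$ and

$$C'=(W-E)K(W-E)=W-2E+EKE\succeq0.$$

The diagonal entries of $C'$ are $1-1/K_{ii}\le\theta$, so $|C'_{ij}|\le\theta$ for every pair. The off-diagonal entries $C'_{ij}=W_{ij}+K_{ij}/(K_{ii}K_{jj})$ are predictors. Part 1 now follows from Lemma 1. Part 2 follows because $W_{ij}=C'_{ij}$ at every non-edge. $\blacksquare$
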